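# ON THE RANGE OF GAINS FOR WHICH THE KIEFER-WOLFOWITZ PROCEDURE CONVERGES

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let a regression function be bounded above, have bounded second derivatives, and have a local maximum as its only stationary point. Venter proved that the Kiefer-Wolfowitz procedure then almost surely converges to that point or tends to infinity. For steps proportional to $n^{-\alpha}$ and spans proportional to $n^{-\gamma}$, with $0<2\gamma<\alpha\le1$, he needs $\alpha+\gamma>1$ and $\alpha-\gamma>\frac12$.

We show that for i.i.d. normal errors of positive variance it suffices that $\alpha+2\gamma>1$ *or* $\gamma>\frac16$. This condition is necessary in four or more dimensions. For functions that also tend to $-\infty$, it is necessary and sufficient for guaranteed convergence to the maximum in two or more dimensions. Sufficiency extends to other nondegenerate i.i.d. errors with $q>2$ moments, provided that also $(3-2/q)\alpha-2\gamma>1$.

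**2. Introduction and preliminaries.** Let $f$ be a real function on $R^p$ with gradient $D$, and let $u_1,\dots,u_p$ be the coordinate vectors. An observation at $x$ yields $Y(x)=f(x)+Z(x)$. From a fixed point $X_1$ and positive gains $a_n,c_n$, the Kiefer-Wolfowitz (KW) procedure [10] generates

$$X_{n+1}=X_n+a_n\Delta_n,\qquad \Delta_n=\sum_i u_i\,\frac{Y(X_n+c_nu_i)-Y(X_n-c_nu_i)}{2c_n}.\tag{1}$$

The errors $Z$ are always assumed to have mean zero and uniformly bounded variance, conditionally on the earlier steps. We call them i.i.d. if all errors in (1) are independent and have one distribution, not depending on $x$.

Venter [18] obtained the alternative described in the summary under the conditions

$$\sum a_n=\infty,\quad \sum a_nc_n<\infty,\quad \sum(a_n/c_n)^2<\infty,\quad c_n\to0,\quad a_n=O(c_n^2).\tag{2}$$

Later work runs along two lines. The first allows unbounded iterates but retains summability. Bertsekas and Tsitsiklis [5] showed for gradient methods with errors that the gradient tends to zero without any assumption on the stationary points. Karandikar and Vidyasagar [9] treat biased estimates of growing variance. It is also known that only the square of the bias need enter the basic inequality [1], [3], which allows $\sum a_nc_n^2<\infty$ in place of $\sum a_nc_n<\infty$.

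The second line relaxes summability but restricts the behavior at infinity. It assumes bounded iterates [4], [17], or compact level sets with the gradient bounded away from zero at infinity [8], [12], or a drift or nonexpansiveness condition [14]. None of these follows from Venter's hypotheses.

We shall dispense with both $\sum a_nc_n^2<\infty$ and $\sum(a_n/c_n)^2<\infty$ while adding no hypothesis on $f$. For this we use i.i.d. errors and gains

$$a_n=a_1n^{-\alpha},\qquad c_n=c_1n^{-\gamma},\qquad 0<2\gamma<\alpha\le1 .\tag{3}$$

The decisive condition turns out to be

$$\alpha+2\gamma>1\quad\text{or}\quad\gamma>\tfrac16 .\tag{4}$$

Condition (2) forces $\alpha>\frac34$, and its squared-bias refinement forces $\alpha>\frac23$. Condition (4) can be met for every $\alpha\in(\frac13,1]$.

The proof compares $X_n$ with a diffusion whose temperature is proportional to $a_n/c_n^2$. Such diffusions are familiar from simulated annealing; see [7]. Steering one process after another and paying for this through Girsanov's theorem is a known device, used for discretizations by Altschuler and Chewi [2]. The exponent $\frac16$ arises because the errors average out much of the bias. To show this we combine a Gaussian integration by parts (compare [13]) with the dyadic method of Davie [6] and Lê [11].

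Write $\Delta_n=V_n(X_n)+U_n$, where $V_n$ is the vector of difference quotients of $f$, and put $t_n=\sum_{l<n}a_l$. The letter $K$ stands for positive constants which may change from line to line. If $D$ has Lipschitz constant $L>0$, then $V_n$ is continuously differentiable with Lipschitz constant at most $pL$, and $\|V_n-D\|\le Kc_n$. If $f$ is also bounded above, put

$$H=\sup f-f,\qquad G=H^{1/2}.$$

Evaluating $f$ at $x+D(x)/L$ gives $\|D\|^2\le2LH$. Hence $G$ is Lipschitz.

**3. Main result.**

**THEOREM 1.** *Let $f$ be bounded above and have a Lipschitz gradient. Assume one of the following:*

- (A) *$\sum a_n=\infty$, $\sum a_nc_n^2<\infty$ and $\sum(a_n/c_n)^2<\infty$;*
- (B) *the errors are i.i.d. normal with positive variance, and (3) and (4) hold;*
- (C) *the errors are i.i.d. with positive variance, (3) and (4) hold, and for some $q>2$ we have $E|Z|^q<\infty$ and $(3-2/q)\alpha-2\gamma>1$.*

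*Then almost surely (a.s.) $f(X_n)$ has a finite limit and $D(X_n)\to0$. If $f$ has at most countably many stationary points, then a.s. either $X_n$ converges to one of them or $\|X_n\|\to\infty$.*

In particular, if $f(x)\to-\infty$ as $\|x\|\to\infty$ and $\theta$ is the only stationary point, then $X_n\to\theta$ a.s. Case (A) contains Venter's theorem and follows by known arguments. The new cases are (B) and (C).

**PROOF.** *Step 1. Reduction, and case* (A). In all cases $a_n\to0$; under (A) this follows from $a_n^3=(a_nc_n^2)(a_n/c_n)^2$. It suffices to show that a.s.

$$f(X_n)\ \text{has a finite limit},\tag{5}$$

$$\max_{k\ge n,\ t_k-t_n\le1}\Big\|\sum_{l=n}^{k-1}a_l\{\Delta_l-D(X_l)\}\Big\|\to0 .\tag{6}$$

Indeed, (5) makes $D(X_n)$ bounded. Fix $s\in(0,1)$ and let $k$ be the last index with $t_k-t_n\le s$. By (6), $X_k-X_n=sD(X_n)+O(s^2)+o(1)$, so

$$f(X_k)-f(X_n)=s\|D(X_n)\|^2+O(s^2)+o(1).$$

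Letting $n\to\infty$ and then $s\to0$ gives $D(X_n)\to0$. Thus every limit point is stationary. Also $X_{n+1}-X_n\to0$. If $X_n$ has a limit point without converging to it, then every small sphere about that point carries a limit point, and there are uncountably many stationary points.

When $La_n\le\frac14$, Taylor's theorem and the inequality $2(D,V_n)\ge\|D\|^2-\|V_n-D\|^2$ give

$$E\{H(X_{n+1})\mid\text{past}\}\le H(X_n)-\tfrac14a_n\|D(X_n)\|^2+K\{a_nc_n^2+(a_n/c_n)^2\}.\tag{7}$$

Under (A), supermartingale convergence gives (5). Moreover $\sum a_nU_n$ converges a.s., and by Schwarz's inequality the bias contributes at most $K(\sum_{l\ge n}a_lc_l^2)^{1/2}$ to (6). This settles (A).

Gains (3) with $\alpha=1$ satisfy (A), so assume (B) or (C) with $\alpha<1$. Write $a_nU_n=\sigma_n\xi_n$, where the $\xi_n$ are i.i.d. and have independent components of mean 0 and variance 1. Put

$$T_n=\sigma_n^2/(2a_n),\qquad T(t)=T_n\ \text{ for } t_n\le t<t_{n+1}.$$

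Then $T_n$ is a constant multiple of $a_n/c_n^2$ and decreases to zero.

Choose $\kappa>0$ so that $5\kappa$ is less than $\alpha-2\gamma$, less than $\max(\alpha+2\gamma,6\gamma)-1$, and in case (C) less than $(3-2/q)\alpha-2\gamma-1$. Both $3\alpha+2\gamma$ and $4\alpha-2\gamma$ exceed $\max(\alpha+2\gamma,6\gamma)$. Therefore

$$\sum_{n\le3N}\{a_nc_n^2+(a_n/c_n)^2\}\le KN^{2\alpha-5\kappa}.\tag{8}$$

In Steps 2–4, $N$ is large, we condition on $X_N=x$, and $K$ depends on neither $N$ nor $x$. We write $a,c,\sigma,T$ for $a_N,c_N,\sigma_N,T_N$. Note that $a\le Kc^2$ and $\sigma\le Kc$.

*Step 2. The diffusion rarely descends.* Let $W$ be a standard Brownian motion in $R^p$.

**LEMMA 1.** *Let $H(x)\le N^2$ and $N^{-1/2}\le\delta\le1$. Let $y$ solve*

$$dy=D(y)\,dt+(2T(t))^{1/2}dW,\qquad t\ge t_N,\tag{9}$$

*with $y(t_N)$ independent of $W$ and uniform on the ball of radius $N^{-2}$ about $x$. Then*

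$$P\Big\{\min_{N\le n\le2N}f(y(t_n))<f(x)-\delta\Big\}\le KN^{4p+1}e^{-\delta/(2T)}.$$

**PROOF.** On $[t_n,t_{n+1}]$ the diffusion is reversible with respect to the possibly infinite measure $e^{f/T_n}dy$, and so leaves it invariant. (This is classical for smooth $f$, and the symmetry of the transition operator passes to the limit under mollification of $f$.)

Put $\lambda=f(x)-\delta$. Since $\|D(x)\|\le KN$, we have $f\ge\lambda+\delta/2$ on the initial ball. The initial density is therefore at most $\Lambda e^{(f-\lambda)/T_N}$, where $\Lambda=KN^{2p}e^{-\delta/(2T)}$.

Let $\nu$ be the first $n\ge N$ with $f(y(t_n))<\lambda$. Suppose that the law of $y(t_n)$, restricted to $\{\nu>n\}$, has density at most $\Lambda e^{(f-\lambda)/T_n}$. By invariance, the same bound holds for $y(t_{n+1})$ on $\{\nu>n\}$. Where $f\ge\lambda$, this bound is at most $\Lambda e^{(f-\lambda)/T_{n+1}}$, so the supposition holds for all $n\ge N$ by induction. Where $f<\lambda$, the bound is at most $\Lambda$. Hence for every ball $B$,

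$$P\{\nu=n+1,\ y(t_{n+1})\in B\}\le\Lambda\operatorname{vol}B.$$

Outside an event of probability at most $KNe^{-1/(K\sigma^2)}\le KNe^{-1/T}$, the Brownian term in (9) varies by at most 1 during each of the $N$ steps. Also $\|D(y(t_n))\|\le KN$ for $n<\nu$. Gronwall's inequality, applied to each step, then keeps $y(t_n)$ within $KN^2$ of $x$ for $n\le\min(\nu,2N)$. Take this ball for $B$ and sum over $n$. ∎

*Step 3. Averaging of the bias.* Put $\tau=\min(1,1/(10pL))$, and let $m$ be the power of 2 with $\tau/2<ma\le\tau$. Put $n_j=N+jm$, and let $J$ be least with $n_J\ge2N$. Then $J\le KN^{1-\alpha}$ and $n_J\le3N$. The $j$th *block* consists of the steps $n_j\le n<n_{j+1}$. For $j<J$ its duration $h_j=t_{n_{j+1}}-t_{n_j}$ lies in $[\tau/6,\tau]$.

We use Sakhanenko's theorem ([15]; see also [16]). Let $q>2$, and let $\eta_i$ be independent centered real variables with finite $q$th moments. They can be realized together with independent centered normal variables $\eta_i'$ of the same variances so that, for all $s>0$,

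$$P\Big\{\max_{k\le m}\Big|\sum_{i\le k}(\eta_i-\eta_i')\Big|>s\Big\}\le C(q)s^{-q}\sum_{i\le m}E|\eta_i|^q .$$

Apply this independently to each coordinate in each block, and interpolate by independent Brownian bridges. We obtain a Brownian motion $W$ for which

$$R_j=\max_{n_j<k\le n_{j+1}}\Big\|\sum_{n=n_j}^{k-1}\big[\sigma_n\xi_n-(2T_n)^{1/2}\{W(t_{n+1})-W(t_n)\}\big]\Big\|$$

satisfies $ER_j^2\le K\sigma^2m^{2/q}$. In case (B) we take $R_j=0$. In either case

$$\sum_{j<J}ER_j^2\le KN^{-5\kappa}.\tag{10}$$

Take $y(t_N)$ as in Lemma 1, independent of everything else. Let $\mathcal F_t$ be generated by $y(t_N)$, by $W$ up to time $t$, and by the $\xi_n$ of the blocks completed by time $t$. Since different blocks are independent, $W$ is an $\mathcal F_t$-Brownian motion.

On the $j$th block define $\tilde X$ by $\tilde X(t_{n_j})=X_{n_j}$ and

$$\tilde X(t)=\tilde X_n+(t-t_n)V_n(\tilde X_n)+(2T_n)^{1/2}\{W(t)-W(t_n)\},\qquad t_n\le t\le t_{n+1},$$

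where $\tilde X_n=\tilde X(t_n)$. Since $pLh_j\le\frac1{10}$, we have $\|X_n-\tilde X_n\|\le2R_j$ for $n_j\le n\le n_{j+1}$. Put $e(t)=V_n(\tilde X_n)-D(\tilde X(t))$ on $[t_n,t_{n+1})$, and let $S_j$ be the supremum of $\|\int_{t_{n_j}}^te\,ds\|$ over the block.

**LEMMA 2.** *With $\omega=\min\{c^2,\ c^4T^{-1}\log^2N\}$,*

$$ES_j^2\le K\Big\{\omega+ER_j^2+a^2\sum_{n_j\le n<n_{j+1}}a_nE\|D(X_n)\|^2\Big\}.$$

**PROOF.** Note that $ac^2\le K\omega$. Replace $e(t)$ by

$$e'(t)=V_n(\tilde X_n)-D\big(\tilde X_n+(2T_n)^{1/2}\{W(t)-W(t_n)\}\big).$$

The change is at most $La\|V_n(\tilde X_n)\|\le Ka(\|D(X_n)\|+c+R_j)$. By Schwarz's inequality its contribution is within the stated bound.

The integral of $\|e'\|$ over one step has second moment at most $Ka^2c^2$. These moments sum over the block to at most $Kac^2$. This disposes of an incomplete last step. By Doob's inequality, it also allows us to replace the integral over each step by its conditional mean given $\mathcal F_{t_n}$.

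That mean is $a_nb_n(\tilde X_n)$, where the $i$th component of $b_n(z)$ is $\partial_iB_{ni}(z)$ and

$$B_{ni}(z)=\frac1{2c_n}\int_{-c_n}^{c_n}f(z+su_i)\,ds-\frac1{a_n}\int_0^{a_n}Ef\big(z+(2T_ns)^{1/2}\eta\big)\,ds,$$

with $\eta$ a standard normal vector. Both averages are symmetric about $z$, so the linear terms of $f$ cancel. Hence

$$|B_{ni}|\le Kc^2,\qquad\|b_n\|\le Kc.$$

It remains to bound the maximal partial sum of $a_nb_n(\tilde X_n)$ by $K\omega^{1/2}$ in $L^2$. The bound $Kc$ is immediate, and we prove the other one.

Let $k<n$ lie in the block, and put $s=t_n-t_k$ and $\lambda_l=(t_l-t_k)/s$. Given $\mathcal F_{t_k}$, the density of $(\tilde X_{k+1},\dots,\tilde X_n)$ is proportional to

$$\exp\Big\{-\sum_{l=k}^{n-1}\|x_{l+1}-x_l-a_lV_l(x_l)\|^2/(2\sigma_l^2)\Big\},\qquad x_k=\tilde X_k .$$

Integrate by parts in the direction $(\lambda_lu_i)_l$. With $\eta_l=a_l^{-1/2}\{W(t_{l+1})-W(t_l)\}$, this gives

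$$E\{\partial_iB_{ni}(\tilde X_n)\mid\mathcal F_{t_k}\}=E\Big\{B_{ni}(\tilde X_n)\sum_{l=k}^{n-1}\frac{a_l}{\sigma_l}\big(\eta_l,\ s^{-1}u_i-\lambda_lV_l'(\tilde X_l)u_i\big)\ \Big|\ \mathcal F_{t_k}\Big\}.$$

The summands are martingale differences. Since $a_l^2/\sigma_l^2=a_l/(2T_l)$ and $s\le1$, their sum has conditional variance at most $K/(Ts)$. Thus

$$\|E\{b_n(\tilde X_n)\mid\mathcal F_{t_k}\}\|\le Kc^2\{T(t_n-t_k)\}^{-1/2}.\tag{11}$$

For $0\le l\le\log_2m$, divide the indices of the block into $2^l$ equal intervals, said to be of level $l$. For such an interval $I$, let $A_I$ be the conditional mean of $\sum_{n\in I}a_nb_n(\tilde X_n)$ at the beginning of $I$. Use (11), and for the first term use $ac\le Kc^2(a/T)^{1/2}$. We obtain

$$\|A_I\|\le Kc^2T^{-1/2}2^{-l/2}.$$

Let $M_l(k)$ be the sum of the $A_I$ over the intervals of level $l$ lying wholly before $k$. At the finest level this is the required partial sum, and $\|M_0(k)\|\le Kc^2T^{-1/2}$.

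Apart from at most one term $A_{I'}$ of level $l+1$, the difference $M_{l+1}(k)-M_l(k)$ is a partial sum of the $2^l$ martingale differences $A_{I'}+A_{I''}-A_I$, where $I',I''$ are the halves of $I$. By Doob's inequality, its maximum over $k$ has $L^2$ norm at most $Kc^2T^{-1/2}$. Summing over the $O(\log N)$ levels proves the lemma. ∎

Suppose now that $H(x)\le N^{2\alpha-4\kappa}$. By (7) and (8), $\sum_{N\le n\le3N}a_nE\|D(X_n)\|^2\le KN^{2\alpha-4\kappa}$. Also

$$J\omega\le K\min\{N^{1-\alpha-2\gamma},\ N^{1-6\gamma}\log^2N\}\le KN^{-4\kappa},$$

which is the essential use of (4). With (10) and Lemma 2 we get

$$E\sum_{j<J}(R_j^2+S_j^2)\le KN^{-4\kappa}.\tag{12}$$

*Step 4. Comparison with the diffusion.* Define $y$ block by block as the solution of

$$dy=\{D(y)+d_j/h_j\}\,dt+(2T(t))^{1/2}dW,\qquad d_j=X_{n_j}-y(t_{n_j}).$$

On the $j$th block,

$$\tilde X(t)-y(t)=\Big(1-\frac{t-t_{n_j}}{h_j}\Big)d_j+\int_{t_{n_j}}^t\{D(\tilde X)-D(y)+e\}\,ds .$$

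It follows that $\sup\|\tilde X-y\|\le\frac{10}9(\|d_j\|+S_j)$ on the block, and then that

$$\|d_{j+1}\|\le\tfrac19\|d_j\|+2R_j+2S_j.$$

Since $\|d_0\|\le N^{-2}$, (12) yields

$$E\sum_{j<J}\|d_j\|^2+E\max_{N\le n\le2N}\|X_n-y(t_n)\|^2\le KN^{-4\kappa}.\tag{13}$$

The added drift is constant on each block and known at its beginning, so Girsanov's theorem applies block by block. It gives a probability $Q$ under which $y$ solves (9) with the same initial law. The relative entropy of $P$ with respect to $Q$ is

$$\mathcal K=E\sum_{j<J}\int_{t_{n_j}}^{t_{n_{j+1}}}\frac{\|d_j\|^2}{4h_j^2T(t)}\,dt\le KN^{-4\kappa}/T .$$

Let $A$ be the event of Lemma 1 with $\delta=N^{-2\kappa}$. Since $T\le KN^{-5\kappa}$, that lemma gives $\log(1/Q(A))\ge\delta/(4T)$ for large $N$. The entropy inequality $P(A)\log(1/Q(A))\le\mathcal K+\log2$ then gives $P(A)\le KN^{-2\kappa}$.

Outside $A$ we have $G(y(t_n))\le G(x)+N^{-\kappa}$ for $N\le n\le2N$. As $G$ is Lipschitz, (13) and Chebyshev's inequality show that, whenever $H(x)\le N^{2\alpha-4\kappa}$,

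$$P\Big\{\max_{N\le n\le2N}G(X_n)>G(x)+KN^{-\kappa}\ \Big|\ X_N=x\Big\}\le KN^{-2\kappa}.\tag{14}$$

*Step 5. Conclusion.* By (7) and (8), $P\{H(X_N)>N^{2\alpha-4\kappa}\}\le KN^{-\kappa}$. Together with (14) and the Borel-Cantelli lemma along $N=2^k$, this shows that $G(X_n)$ is a.s. bounded.

Fix rationals $0<s<s'$, and let $A'$ be the event $\{\liminf G(X_n)<s,\ \limsup G(X_n)>s'\}$. Apply (14) successively at $N,2N,4N,\dots$, using the Markov property. For large $N$ we get

$$P(A'\mid X_1,\dots,X_N)\le KN^{-2\kappa}\quad\text{on }\{G(X_N)<s\}.$$

On $A'$ this bound applies for infinitely many $N$, whereas by Lévy's zero-one law the left side tends to 1 a.s. on $A'$. Hence $P(A')=0$, which proves (5).

The bias contributes at most $Kc_n$ to (6). For fixed $\epsilon>0$, the probability that some block between $N$ and $2N$ contains a partial sum of the $\sigma_n\xi_n$ of norm greater than $\epsilon$ is at most

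$$K\epsilon^{-2}N^{-5\kappa}+KJe^{-\epsilon^2/(KT)},$$

by (10) and the reflection principle. This is summable along $N=2^k$. An interval of duration 1 meets a bounded number of blocks, so (6) follows. ∎

**4. Necessity of condition (4).**

**THEOREM 2.** *Let the errors be i.i.d. with positive variance and moments of all orders. Let the gains satisfy (3), with $\alpha+2\gamma\le1$ and $\gamma\le\frac16$. Fix $X_1$ and $\lambda<1$. In each case below there is an infinitely differentiable $f$ with bounded second derivatives, whose only stationary point is its global maximum, and which has the stated property.*

- (i) *For $p\ge2$: $f(x)\to-\infty$ as $\|x\|\to\infty$, and $P\{\|X_n\|\to\infty\}>\lambda$.*
- (ii) *For $p\ge4$: $P\{\liminf\|X_n\|<\infty=\limsup\|X_n\|\}>\lambda$.*

**PROOF.** The function will have a ridge whose two sides have different curvatures. The bias of the differences drives the process along this ridge.

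*Step 1. Time spent near the crest.* Keep the notation $\sigma_n,\xi_n,T_n$, and put

$$\rho=1-\alpha-\max(\gamma,\ 3\gamma-\alpha/2).$$

The hypotheses give $0<\rho<1-\alpha\le2\rho$. The inequalities of Doob and Rosenthal, with the Borel-Cantelli lemma, show that a.s.

$$\sum_{l<n}\sigma_l\xi_l=o(n^\rho),\qquad\sup_{k>n}\frac{\|\sum_{l=n}^{k-1}\sigma_l\xi_l\|}{1+t_k-t_n}\to0 .\tag{15}$$

Define

$$\beta_n(r)=c_n^{-1}\big\{\tfrac35(\tfrac45c_n-|r|)_+^2-\tfrac45(\tfrac35c_n-|r|)_+^2\big\}.$$

For $|r|\le\frac35c_n$ this equals $\frac{12}{125}c_n-r^2/(5c_n)\ge\frac3{125}c_n$. Everywhere $0\le\beta_n\le c_n$.

**LEMMA 3.** *Let $\xi_n'$ be the component of $\xi_n$ along a fixed unit vector. Let $r(1)$ be fixed and*

$$r(n+1)=r(n)+a_n\{-r(n)+s_n\}+\sigma_n\xi_n',\qquad|s_n|\le(|r(n)|+c_n)/100,\tag{16}$$

*where $s_n$ is determined by the past. Then, outside an event of probability at most $K/N$,*

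$$\max_{N\le n\le2N}|r(n)|\le N^{-\kappa_0},\qquad\sum_{N\le n<2N}a_n\beta_n(r(n))\ge\kappa_0N^\rho .$$

*The constants $K$ and $\kappa_0>0$ do not depend on $\{s_n\}$.*

**PROOF.** Write $a,c,\sigma,T$ for the values at $N$, and put $\ell=T^{1/2}$ and $t=t_{2N}-t_N$. Since $\gamma\le\frac14$, we have $\frac56c\le c_n\le\frac65c$ for $N/2\le n\le2N$. So $\beta_n(r)\ge c/50$ there whenever $|r|\le c/2$.

Fix a small $\vartheta>0$. All moments being finite, each bound below involving $N^\vartheta$ fails with probability $O(1/N)$.

Let $r^0(n)$ solve (16) with $s_n=0$. Each of its $L^m$ norms is $O(T_n^{1/2})$. We may therefore assume $|r^0(n)|\le\ell N^\vartheta$ and $|\xi_n'|\le N^\vartheta$ on $[N/2,2N]$. Once $a_n\le1$, the difference $d(n)=|r(n)-r^0(n)|$ satisfies

$$d(n+1)\le(1-0.99a_n)d(n)+a_n(|r^0(n)|+c_n)/100.$$

Its mean is thus bounded, and we may assume $d(\lceil N/2\rceil)\le N$. Iterating from that index gives

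$$|r(n)|\le c/50+2\ell N^\vartheta,\qquad N\le n\le2N.$$

This proves the first assertion. If $\alpha>4\gamma$, it also gives $|r(n)|\le c/2$, so the sum is at least $ct/50$, as required.

Let $\alpha\le4\gamma$, so that $c\le K\ell$. The increments $\delta_n=r(n+1)-r(n)$ satisfy $|\delta_n|\le K\sigma N^\vartheta\le\min(c/4,\ell)$. Let $I_n$ and $I_n'$ be the indicators of $|r(n)|\le c/2$ and $|r(n)|\le\ell$. All sums below run over $N\le n<2N$.

We have $\delta_n^2=\sigma_n^2\xi_n'^2+O(\sigma^2a^{1/2}N^{2\vartheta})$. Apply Burkholder's inequality to $\sum I_n\sigma_n^2(\xi_n'^2-1)$ and use $\ell a^{1/2}/c\le KT$. This gives

$$\sum I_n\delta_n^2=2\sum I_na_nT_n+o(c\ell t),$$

and the same holds for $I_n'$.

Let $\Phi(0)=0$, and let $\Phi'(r)$ be $r$ truncated at $\pm c/4$. Then

$$\Phi(r(n+1))-\Phi(r(n))\le\Phi'(r(n))\delta_n+\tfrac12I_n\delta_n^2,$$

$$\Phi'(r(n))\{-r(n)+s_n\}\le-c|r(n)|/8+c^2I_n .$$

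On summation, the end terms and the martingale $\sum\Phi'(r(n))\sigma_n\xi_n'$ are $O(c\ell t^{1/2}N^\vartheta)=o(c\ell t)$. Hence

$$c\sum a_n|r(n)|\le K\ell^2\sum a_nI_n+o(c\ell t).\tag{17}$$

Next use the convex function $(\ell^2+r^2)^{1/2}$ in place of $\Phi$. Its first derivative is at most $\min(1,|r|/\ell)$ in absolute value, and its second derivative is at least $1/(12\ell)$ for $|r|\le2\ell$. The Taylor bound from below gives, in the same way,

$$\ell\sum a_nI_n'\le K\sum a_n|r(n)|+o(\ell t).$$

Since $\ell(1-I_n')\le|r(n)|$, it follows that $\sum a_n|r(n)|\ge\ell t/K$. By (17), $\sum a_nI_n\ge ct/(K\ell)$. The required sum is thus at least $c^2t/(K\ell)$, which is of order $N^\rho$. ∎

*Step 2. The ridge.* Put $d=1$ in case (i) and $d=2$ in case (ii). We may assume $p=2d$: each further coordinate is given a term $-x_i^2/2$, and tends to zero a.s. by Lemma 3. Introduce the orthonormal coordinates

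$$r_k=(4x_{2k-1}+3x_{2k})/5,\qquad z_k=(3x_{2k-1}-4x_{2k})/5,\qquad k\le d.$$

Denote those of $X_n$ by $r_k(n),z_k(n)$. Put

$$\langle z\rangle=(1+\|z\|^2)^{1/2},\qquad\eta(z)=\eta_0\langle z\rangle^{-4},\qquad\phi(r,\eta)=r^3(r^2+\eta^2)^{-1/2}.$$

Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. Consider

$$f(x)=g(z)+\sum_{k\le d}\big\{-\tfrac12r_k^2+\epsilon\,v_k(z)\chi(r_k)\phi(r_k,\eta(z))\big\}.\tag{18}$$

Here $g$ will be smooth, with first and second derivatives $O(\delta)$. The field $v$ will be smooth, with $|v_k|\le1$ and with first and second derivatives bounded by an absolute constant. The positive numbers $\epsilon\ge\delta\ge\eta_0$ are chosen small in this order. Constants $K$ do not depend on $\delta$, $\eta_0$ or $v$.

The function $\phi$ is homogeneous of degree 2 and smooth away from the origin. So the terms of (18) containing $\epsilon$ have first and second derivatives $O(\epsilon)$. Also $\partial f/\partial r_k=-r_k\{1+O(\epsilon)\}$. For small $\epsilon$, the stationary points of $f$ are therefore exactly the points with $r=0$ at which $g$ is stationary.

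Central differences are exact for quadratics. Hence each $r_k(n)$ satisfies (16), and the $z$-components of $V_n$ are bounded. When $c_n$ and all $|r_k|$ are at most $\frac12$, the $z_k$-component of $V_n$ is

$$g_{kn}(z)+\epsilon v_k(z)\beta_n(r_k)+O(\eta(z))+O\big((\|r\|^2+c_n^2)\,\bar v(z)\big).\tag{19}$$

Here $g_{kn}(z)$ is a weighted mean of $\partial g/\partial z_k$ over points obtained by changing $z_k$ by at most $c_n$. The quantity $\bar v(z)$ is the largest norm of the derivative of $v$ within distance 1 of $z$.

To verify (19), first replace $\phi$ by $r|r|$. The difference has gradient $O(\eta)$, which accounts for the third term. Then freeze $v$ at $z$, which accounts for the fourth. Finally use the identity

$$(r+s)|r+s|-(r-s)|r-s|=4|r|s+2(s-|r|)_+^2$$

with $s=\frac45c_n$ and $s=\frac35c_n$. The terms $4|r|s$ cancel in the $z_k$-component, leaving $\beta_n$.

*Step 3. Proof of* (i). Take $v=1$ and $g(z)=-\delta\log\langle z\rangle$. Then $f\to-\infty$ at infinity, and the origin is the only stationary point. Start with $r(1)=0$.

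Use Lemma 3 along powers of 2, together with (15) and (19). There is an $M$, not depending on $z(1)$, such that with probability greater than $\lambda$,

$$z(n)\ge z(1)-M+\tfrac15\epsilon\kappa_0n^\rho-K\delta\sum_{l<n}a_l/\langle z(l)\rangle\quad\text{for all }n .$$

Take $z(1)=M$. Since $\sum_{l<n}a_ll^{-\rho}\le Kn^{1-\alpha-\rho}\le Kn^\rho$, induction gives $z(n)\ge\epsilon\kappa_0n^\rho/10$ for all $n$ if $\delta$ is small. Translating $f$ moves the starting point to the prescribed $X_1$.

*Step 4. Outward motion in case* (ii). Put $\Theta=z_1/\langle z\rangle$ and $\psi=z_2^2/(1+z_2^2)$, and take the bounded function $g=\delta(\Theta-1)(1+\psi)$. Then

$$\frac{\partial g}{\partial z_1}=\delta\,\frac{1+2z_2^2}{\langle z\rangle^3},\qquad\frac{\partial g}{\partial z_2}=-\delta\,\frac{z_1z_2(1+\psi)}{\langle z\rangle^3}-\delta\,\frac{2z_2(1-\Theta)}{(1+z_2^2)^2}.\tag{20}$$

The first derivative lies between $\delta\langle z\rangle^{-3}$ and $2\delta/\langle z\rangle$, so $f$ has no stationary point yet. The first term of $\partial g/\partial z_2$ is $O(\delta/\langle z\rangle)$. The last term has the sign of $-z_2$. It is $O(\delta|z_2|^{-3})$ everywhere, and $O(\delta/\langle z\rangle)$ for $z_1\ge0$. For $z_1\le0$ and $|z_2|\le1$,

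$$\operatorname{sgn}(z_2)\frac{\partial g}{\partial z_2}\le\delta|z_2|\,\frac{3|\Theta|-2(1+|\Theta|)}{(1+z_2^2)^2}\le-\frac{\delta|z_2|}4 .\tag{21}$$

Choose $\eta_0$ so that the term $O(\eta)$ in (19) is less than both $\frac12g_{1n}$ and $\delta/100$ in absolute value.

Suppose that $v=(1,0)$ outside a bounded set. Then a.s. the $z_1$-component of $V_n(X_n)$ is eventually at least $\epsilon\beta_n(r_1(n))$. At distance more than 1 from that set, this is clear from (19). Within distance 1, $g_{1n}$ is bounded away from zero, while the second and fourth terms of (19) tend to zero. By Lemma 3 and (15), a.s. for all large $n$,

$$z_1(n)\ge\tfrac15\epsilon\kappa_0n^\rho,\qquad|z_2(n)|\le z_1(n)/20 .\tag{22}$$

The second inequality follows from the first when $\delta$ is small, because the $z_2$-component of $V_n(X_n)$ is then $O(\delta n^{-\rho})$.

*Step 5. One return.* Let $e_1,\dots,e_4$ be $(1,0),(0,1),(-1,0),(0,-1)$. Let $h$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. In the plane of $\zeta=(\zeta_1,\zeta_2)$ use the following data.

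| $j$ | open set $O_j$ | rectangle $C_j\subset O_j$ | $\Pi_j(\zeta)$ |
|---|---|---|---|
| 1 | $\zeta_1>0,\ \zeta_2<9$ | $[0.5,8]\times[-0.5,8]$ | $\zeta_1+\zeta_2-4$ |
| 2 | $\zeta_1>-8,\ \zeta_2>7$ | $[-7,8]\times[7.5,22]$ | $\zeta_2-\zeta_1-11$ |
| 3 | $\zeta_1<-6$ | $[-28,-6.5]\times[0,22]$ | $-\zeta_1-\zeta_2-3$ |

On $O_j$ consider the field

$$h(2-\Pi_j)\,e_j+h(2+\Pi_j)\,e_{j+1}.$$

These fields agree on the overlaps, being $e_2$ on $O_1\cap O_2$ and $e_3$ on $O_2\cap O_3$. Blend the resulting field with $e_1$, using a smooth cutoff with values in $[0,1]$ that has compact support in $\bigcup O_j$ and equals 1 on $\bigcup C_j$. This gives a fixed smooth field $w$, equal to $e_1$ for $\|\zeta\|\le1.4$ and for large $\|\zeta\|$.

Let $v=e_1$ outside a bounded set. Let $N$ be a large power of 2 and put $R=\epsilon\kappa_0N^\rho/30$, so that $v=e_1$ for $\|z\|\ge R/4$. Replace $v(z)$ by $w(z/R)$ for $\|z\|\ge R$. We claim that, *with probability tending to 1 as $N\to\infty$, the new process reaches $\|z\|\ge R$ and later returns to $\|x\|\le2$.*

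The statements that follow hold with probability tending to 1; here we use that Lemma 3 is uniform in $v$. The old and new processes, driven by the same errors, coincide up to the first time $\nu$ at which $\|z\|\ge R$. This time tends to infinity with $N$. By (22), $\nu\le N$, and $\zeta=z/R$ is within $0.1$ of $e_1$ at time $\nu$.

Let stage 1 run from $\nu$ until $\zeta_2\ge8$, stage 2 from then until $\zeta_1\le-7$, and stage 3 from then until $z_2\le\frac14$. By (19), the increment of $\zeta_k$ is a *push* $\epsilon a_nw_k(\zeta)\beta_n(r_k)/R$ plus a remainder. In stage 3 we count the contribution of the last term of (20), which has the direction $e_4$, as part of the push.

As long as $n\le64N$ and $\zeta\in C_j$ during stage $j$, the sum of the remainders over any interval is at most

$$K\delta\,t_{64N}/R^2+o(1)\le K\delta+o(1),$$

by (15), (19), (20) and $1-\alpha\le2\rho$. For small $\delta$ this is less than $0.1$. Single increments of $z$ are $o(1)$.

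In stage $j$ the push is a nonnegative combination of $e_j$ and $e_{j+1}$, so $\zeta$ cannot recede by more than $0.1$ in either direction. Within $C_j$, the push along $e_j$ vanishes where $\zeta_1\ge7$ for $j=1$, where $\zeta_2\ge21$ for $j=2$, and where $\zeta_1\le-27$ for $j=3$. By induction on $n$, $\zeta$ therefore stays in $C_j$ until stage $j$ ends.

Until $\Pi_j$ first becomes nonnegative, the coefficient of $e_j$ in $w$ is 1. For the rest of the stage $\Pi_j\ge-1$, and the coefficient of $e_{j+1}$ is 1. Neither part of the stage can include all the steps of an interval $[2^iN,2^{i+1}N)$ with $0\le i\le5$. Otherwise Lemma 3 would give a total push of at least 30, while the sides of $C_j$ are at most 22. There are six parts in all, so stage 3 ends by time $64N$. At its end $z_1<0$ and $|z_2|\le\frac14$.

Thereafter, while $z_1\le0$ and $\frac14\le|z_2|\le\frac34$, (19) and (21) show that the drift of $|z_2|$ is at most $-\delta/64$. By the second part of (15), $|z_2|$ cannot reach $\frac34$ before $z_1$ becomes positive. But $z_1$ does become positive, by (22) applied to the new field. At that time $\|X_n\|\le2$. This proves the claim.

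*Step 6. Infinitely many returns, and the maximum.* Start from $v=e_1$ and repeat Step 5. At the $j$th repetition take $R\ge j$ so large that the excursion and return have probability greater than $1-2^{-j}$. Then choose a ball so large that, with probability still greater than $1-2^{-j}$, they are completed before any observation is taken outside it. Make all later changes outside this ball.

The limiting field $v$ is smooth and obeys the same bounds. By the Borel-Cantelli lemma, its process satisfies $\liminf\|X_n\|\le2$ and $\limsup\|X_n\|=\infty$ a.s.

By Lemma 3 there is an $M\ge2$ such that, with probability greater than $\lambda$, no observation is ever taken in $\{r_1\ge M\}$. We insert the maximum there. On that half-space $f=-\frac12r_1^2+F(z,r_2)$, where $F$ has no stationary point. Put

$$F^*=-\|z\|^2/(1+\|z\|^2)-\tfrac12r_2^2 .$$

Then $F^*-F$ is bounded, together with its first and second derivatives. For $r_1\ge M$ redefine

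$$f=\mu(r_1)+F+h(r_1-M-1)(F^*-F).\tag{23}$$

Here $\mu$ is a smooth continuation of $-\frac12r_1^2$ with bounded second derivative. We require $\mu'>\sup h'\cdot\sup|F^*-F|$ on $[M+1,M+2]$, $\mu'>0$ on $[M+2,M+3)$, and $\mu'<0$ beyond $M+3$.

There is no stationary point with $M\le r_1\le M+1$, since $F$ has none. There is none with $M+1\le r_1\le M+2$, since $\partial f/\partial r_1>0$ there. The only one is $r_1=M+3$, $r_2=0$, $z=0$, and it is the global maximum if $\mu(M+3)$ is taken large enough. This proves (ii). ∎

**5. Discussion.** 1. Consider i.i.d. normal errors of positive variance and gains (3). By the two theorems, when $p\ge4$, Venter's conclusion holds for every function of his class if and only if (4) holds. When $p\ge2$, (4) is necessary and sufficient for a.s. convergence to the maximum of every function of that class which tends to $-\infty$.

2. For such errors the restriction $2\gamma<\alpha$ loses no case of convergence. Suppose $0<\alpha\le\min(1,2\gamma)$. Convergence of $X_n$ would force convergence of the sums of $a_nU_n$ over consecutive stretches whose durations tend to 1. These sums are independent normal vectors with variances bounded away from zero, so this has probability zero.

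3. In part of the range it is the errors that produce convergence. If $Z\equiv0$ and $\alpha+2\gamma\le1$, the first part of the proof of Lemma 3 gives that lemma with $\rho=1-\alpha-\gamma$. The rest of the proof of Theorem 2 is unchanged, and the assumption $\gamma\le\frac16$ is not needed. For example, take $\alpha=\frac12$, $\gamma=\frac15$ and $p\ge2$. There is then a function for which the procedure tends to infinity with exact observations, but converges a.s. to the maximum when i.i.d. normal errors of any positive variance are added.

4. Venter ([18], Section 4, Remark 3) expected that $\|X_n\|\to\infty$ could occur under his hypotheses when $p>1$, but his example had unbounded second derivatives. The expectation is correct. For $f=\arctan x_1-\frac12\sum_{i\ge2}x_i^2$ and gains (2), Theorem 1 shows that a.s. $\|X_n\|\to\infty$ while the second coordinate stays bounded. Inserting a maximum in $\{x_2\ge M\}$ as in (23) gives a function satisfying all his conditions. The probability of escape is as close to 1 as desired.

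5. For nondegenerate i.i.d. errors with all moments, the extra inequality in (C) reduces to $3\alpha-2\gamma>1$. Under (3) this is automatic when $\alpha+2\gamma>1$. For non-normal errors of this kind, the theorems leave undecided the triangle $\gamma>\frac16$, $\alpha>2\gamma$, $3\alpha-2\gamma\le1$. We have also not determined whether the oscillation in Theorem 2(ii) can occur for $p=2$ or $3$.

## REFERENCES

[1] AJALLOEIAN, A. and STICH, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

[2] ALTSCHULER, J. M. and CHEWI, S. (2024). Shifted composition III: local error framework for KL divergence. arXiv:2412.17997.

[3] AN, J., LIAO, X. and MA, Z. (2026). Last-iterate convergence of non-convex online SGD with dependent data. arXiv:2612.23764.

[4] BENAÏM, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII* 1-68. Springer.

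[5] BERTSEKAS, D. P. and TSITSIKLIS, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.* **10** 627-642.

[6] DAVIE, A. M. (2007). Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, article rnm124.

[7] FOURNIER, N. and TARDIF, C. (2020). On the simulated annealing in $R^d$. arXiv:2003.06360.

[8] JIN, R., CHENG, D., QIAO, H., SHI, X., LIU, S. and ZHANG, B. (2025). Stochastic gradient descent in non-convex problems: asymptotic convergence with relaxed step-size via stopping time methods. arXiv:2504.12601.

[9] KARANDIKAR, R. L. and VIDYASAGAR, M. (2023). Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. arXiv:2312.02828.

[10] KIEFER, J. and WOLFOWITZ, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** 462-466.

[11] LÊ, K. (2020). A stochastic sewing lemma and applications. *Electron. J. Probab.* **25**, paper 38.

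[12] MERTIKOPOULOS, P., HALLAK, N., KAVIS, A. and CEVHER, V. (2020). On the almost sure convergence of stochastic gradient descent in non-convex problems. *Adv. Neural Inf. Process. Syst.* **33**.

[13] MOU, W., FLAMMARION, N., WAINWRIGHT, M. J. and BARTLETT, P. L. (2019). Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. arXiv:1907.11331.

[14] NGUYEN, H. H., NGUYEN, Q., NGUYEN, A. D. and MAGULURI, S. T. (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

[15] SAKHANENKO, A. I. (1985). Estimates in the invariance principle (in Russian). *Trudy Inst. Mat. (Novosibirsk)* **5** 27-44.

[16] SHAO, Q.-M. (1995). Strong approximation theorems for independent random variables and their applications. *J. Multivariate Anal.* **52** 107-130.

[17] TADIĆ, V. B. and DOUCET, A. (2017). Asymptotic bias of stochastic gradient search. arXiv:1709.00291.

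[18] VENTER, J. H. (1967). On convergence of the Kiefer-Wolfowitz approximation procedure. *Ann. Math. Statist.* **38** 1031-1036.
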